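\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eq}{\approx}
\newcommand{\cc}[2]{#1\,\|\,#2}
\newcommand{\Ind}{\mathit{Ind}}
\newcommand{\mgu}{\mathrm{mgu}}
\newcommand{\SFD}{\textsf{SFD}}
\newcommand{\SFA}{\textsf{SFA}}

\title{Superposition for Fixed Domains\\ with Arbitrary Quantifier Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed domain semantics of a clause set admits only models that are generated by the terms of a given finite signature. Horbach and Weidenbach adapted superposition to this semantics for $\forall^*\exists^*$ conjectures and left further quantifier alternations open.

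We give a superposition calculus that is sound and refutationally complete in the limit for all first-order conjectures with equality. A saturated set is unsatisfiable exactly if the constraints of its empty clauses exclude every choice of Skolem functions. If it has only finitely many empty clauses, this happens exactly if one of them has the empty constraint. Finite refutations exist for precisely those inputs that contradict the domain closure axioms. Through an arithmetic encoding, completeness in the limit extends to all first-order properties of the minimal model of a finite saturated clause set, provided the term ordering is decidable. We also show that the earlier completeness theorem, as stated, fails for constraints with repeated variables. Our calculus handles these by a rule that may have infinitely many conclusions.
\end{abstract}

\section{Introduction}

When a clause set $N$ describes a system whose objects are all named by terms over a signature $\F$, classical entailment $N\models\Phi$ is often too weak. Fixed domain entailment, $N\models_\F\Phi$, asks only that $\Phi$ hold in the Herbrand models of $N$ over $\F$. Minimal model entailment, $N\models_\Ind\Phi$, asks only that $\Phi$ hold in the model $\I_N$ that superposition associates with a satisfiable saturated set $N$.

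As an example, let processes and points in time both be numbered by the terms over $\F=\{0,s\}$, and let $H(x,y)$ mean that process $x$ holds a lock at time $y$. One of the first two processes starts with the lock, and the lock is never released:
\[N_H=\{\ \to H(0,0),H(s(0),0),\qquad H(x,y)\to H(x,s(y))\ \}.\]
Then some process holds the lock forever: $N_H\models_\F\exists x.\forall y.H(x,y)$. This is not a classical consequence, since a classical model may contain unnamed points in time. Moreover, the process depends on the model, so there is no term $t$ with $N_H\models_\F\forall y.H(t,y)$.

Skolemizing a negated conjecture enlarges the term-generated domain. The calculus \SFD\ of Horbach and Weidenbach~\cite{HW10} therefore keeps the outermost existential variables and records their values in constraints. Their main theorem states that a saturated set has no Herbrand model if and only if the constraints of its empty clauses cover all tuples of ground terms. This applies to $\forall^*\exists^*$ conjectures. The alternation $\exists\forall$ of our example, and all longer ones, are left open in~\cite{HW10}. Later work on this calculus gives decision procedures for restricted queries in special classes of models~\cite{HW09a,HW09b,Horbach10}. In general, covering tuples cannot suffice: it is a $\Pi^0_2$ condition, whereas fixed domain entailment of $\exists\forall$ conjectures is $\Pi^1_1$-hard (Proposition~\ref{prop:hard}).

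\smallskip
We let existential variables take arguments. The negated conjecture above becomes the constrained clause $\cc{u(x)\eq y}{H(x,y)\to}$. The symbol $u$ stays in the constraint and never creates a new term. Saturation yields
\[\cc{u(0)\eq s^m(0),\ u(s(0))\eq s^n(0)}{\Box}\qquad(m,n\ge 0),\]
and these clauses together exclude every function $u$ on ground terms.

Two problems have to be solved to turn this idea into a calculus. The first is equality. Constraints are matched syntactically, while models identify terms. This is delicate even without arguments: Example~\ref{ex:gap} is a counterexample to the completeness theorem of~\cite{HW10} as stated. The second is that coverage now quantifies over functions. Even for finitely many constraints it is no longer a disunification problem, so a terminating saturation would not by itself answer the query.

Our calculus \SFA\ adds one rule for each problem to the four standard superposition rules. For finite signatures, we prove the following.
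\begin{enumerate}
\item \SFA\ is sound and refutationally complete in the limit for $\models_\F$, for all clause sets and all first-order conjectures (Theorems~\ref{thm:static} and~\ref{thm:dynamic}). Ordering restrictions and deletion of redundant clauses are retained, and only the constraints of empty clauses are ever rewritten.
\item A saturated set with finitely many empty clauses has a Herbrand model unless one of these has the empty constraint (Theorem~\ref{thm:finite}). So every terminating saturation decides its query, whatever the quantifier prefix.
\item The empty clause with empty constraint is derivable if and only if the input is classically inconsistent with domain closure (Theorem~\ref{thm:dca}).
\item For finite $N$ and a decidable term ordering, an arithmetic encoding makes \SFA\ complete in the limit for $N\models_\Ind\Phi$, for every sentence $\Phi$ (Theorem~\ref{thm:ind}).
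\end{enumerate}
Derivations need not terminate, and coverage by infinitely many constraints is not decidable. In addition, the rule for equality may have infinitely many conclusions when a variable is repeated in the constraint of an empty clause. Related work is discussed in Section~\ref{sec:concl}.

\section{Preliminaries}

Our notation follows~\cite{BG94,HW10}, with a more general notion of constraint.

\subsection*{Terms and Clauses}

The signature $\F$ is finite and many-sorted, and every sort has a ground term. A sort is \emph{finite} or \emph{infinite} according to its number of ground terms. Terms are built from $\F$ and universal variables $x,y,z$. The \emph{depth} of a variable is $0$, that of a constant is $1$, and that of $f(t_1,\dots,t_n)$ is one more than the maximal depth of the $t_i$. A \emph{clause} $\Gamma\to\Delta$ is a pair of finite multisets of unordered equations, and $\Box$ is the empty clause.

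A predicative atom $P(\vec t\,)$ stands for an equation $P(\vec t\,)\eq\mathit{true}$ in a separate sort. This sort is not an argument sort and has neither universal nor existential variables.

\subsection*{Constrained Clauses}

Let $V=\{u_1,u_2,\dots\}$ be a finite set of \emph{existential variables}, each with a list of argument sorts and a result sort. We also write $u,v$ for $u_1,u_2$. A \emph{slot} is an expression $u_i(t_1,\dots,t_n)$, where the $t_j$ are terms. A \emph{binding} $a\eq s$ consists of a slot $a$ and a term $s$ of the same sort, its \emph{value}. The \emph{positions} of a binding are the positions within its value and within the arguments of its slot. Bindings are rewritten at these positions only.

A \emph{constraint} is a finite set of bindings. A \emph{constrained clause} $\cc\alpha C$ consists of a constraint and a clause. We identify $\cc\emptyset C$ with $C$. A constrained clause is \emph{flat} if all its values are variables. Substitutions act on universal variables only. The constrained clauses of~\cite{HW10} are a special case in which all existential variables are nullary.

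A set of ground bindings is \emph{functional} if it gives no slot two values. A \emph{choice function} $\chi$ is a functional set that gives every ground slot $a$ a value $\chi(a)$. For a set $N$ of constrained clauses and a set $B$ of ground bindings, let
\[N_B=\{C\tau\mid(\cc\alpha C)\in N,\ \tau\text{ grounding},\ \alpha\tau\subseteq B\}.\]

\subsection*{Orderings}

We fix a reduction ordering $\prec$ that has the subterm property and is total on ground terms. An occurrence of $s\eq t$ is compared as $\{\{s,t\}\}$ in the antecedent and as $\{\{s\},\{t\}\}$ in the succedent. Clauses are compared as multisets of occurrences. An occurrence is \emph{maximal} if no other one in the clause is greater, and \emph{strictly maximal} if no other one is greater or equal.

Slots have an ordering of their own. Give $u_i$ weight $i$, give all function symbols and universal variables weight $1$, and add up the weights in a slot. Then $a\sqsubset b$ means that $a$ is lighter than $b$ and no universal variable occurs more often in $a$ than in $b$. This relation is stable under substitutions. There are finitely many ground slots of each weight, so we can fix an enumeration $a_0,a_1,\dots$ of all ground slots by non-decreasing weight.

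\subsection*{Herbrand Interpretations}

A \emph{Herbrand interpretation} is a quotient of the algebra of ground terms over $\F$ by a congruence. The class of $t$ is written $[t]$. We identify a ground rewrite system with the interpretation it generates.

We use the model construction of Bachmair and Ganzinger~\cite{BG94}, in the form of~\cite{NR01}. Let $G$ be a set of ground clauses, and let $R_C$ consist of the rules produced by clauses of $G$ that are smaller than $C$. A clause $C=(\Gamma\to\Delta,l\eq r)\in G$ \emph{produces} $l\to r$ if
\begin{enumerate}
\item $l\eq r$ is strictly maximal in $C$ and $l\succ r$,
\item $l$ is irreducible by $R_C$, and
\item $\Gamma\to\Delta$ is false in $R_C\cup\{l\to r\}$.
\end{enumerate}
The set $R_G$ of all produced rules is terminating and has no overlaps, so it and its subsets are confluent. It generates the interpretation $\I_G$. For a set $N$ of unconstrained clauses, $\I_N$ is obtained from the set of its ground instances.

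\subsection*{Models of Constrained Clause Sets}

A \emph{valuation} $\nu$ in a structure $\M$ interprets each existential variable by a function of the appropriate sorts on $\M$. The pair $(\M,\nu)$ \emph{satisfies} $\cc\alpha C$ if the universal closure of $\bigwedge\alpha\to C$ holds in it. The structure $\M$ is a \emph{model} of $N$ if there is one valuation $\nu$ such that $(\M,\nu)$ satisfies all of $N$.

Every sentence $\Phi$ can be effectively translated into a finite flat set $N_\Phi$ with exactly the same models. Bring $\Phi$ into prenex form with matrix $C_1\wedge\dots\wedge C_m$, where the $C_i$ are clauses. Let $y_1,\dots,y_n$ be the existentially quantified variables, and let $\vec x_j$ list the universally quantified variables that precede $y_j$. Then
\[N_\Phi=\{\ \cc{u_1(\vec x_1)\eq y_1,\dots,u_n(\vec x_n)\eq y_n}{C_i}\ \mid\ 1\le i\le m\ \}.\]
A valuation satisfies $N_\Phi$ exactly if it consists of Skolem functions for $\Phi$. Hence, for unconstrained $N$, we have $N\models_\F\Phi$ if and only if $N\cup N_{\neg\Phi}$ has no Herbrand model.

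\subsection*{Inferences and Redundancy}

A ground constrained clause $\cc\alpha C$ is \emph{redundant} with respect to $N$ if $C$ follows from the clausal parts of ground instances $\cc{\alpha_i}{C_i}$ of $N$ that differ from $\cc\alpha C$ and satisfy $\alpha_i\subseteq\alpha$ and $C_i\preceq C$. For a non-ground constrained clause, we require this of every ground instance.

A \emph{ground inference from $N$} arises from an inference with premises in $N$ by applying its unifier and then a grounding substitution under which the conditions on $\prec$ still hold. Let $\cc\beta D$ be its conclusion. It is \emph{redundant} with respect to $N$ if $D$ follows from those clauses of $N_\beta$ that are not greater than $D$ or are smaller than the clausal part of some premise. In particular, adding the conclusion makes it redundant.

The set $N$ is \emph{saturated on $B$} if all ground inferences from $N$ whose conclusion has a constraint $\beta\subseteq B$ are redundant. It is \emph{saturated} if this holds for every $B$, and \emph{weakly saturated} if it holds for every functional $B$.

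\section{Reasoning with Quantifier Alternation in Fixed Domains}

We first present the calculus and prove it complete. We then show that on flat input, inferences with non-functional constraints may be omitted. Finally, we treat saturated sets with finitely many empty clauses.

\subsection{The Calculus}

The rules use three auxiliary notions.

A \emph{factor} of $\cc\gamma\Box$ is a constrained clause $\cc{\gamma\mu}\Box$, where $\mu$ is a most general unifier of a non-empty subset of $\gamma$. Singleton subsets are allowed.

A context is \emph{thin} if all arguments off the path to its hole are distinct fresh variables. The empty context is thin.

The \emph{$d$-shapes} of a sort are defined by recursion on $d$. The only $0$-shape of an infinite sort is a variable. The $0$-shapes of a finite sort are its ground terms. The $(d+1)$-shapes are the terms $f(k_1,\dots,k_n)$, $n\ge0$, where the $k_i$ are variable-disjoint $d$-shapes. Up to renaming there are finitely many $d$-shapes, and every ground term and every $(d+1)$-shape is an instance of one. A $d$-shape is linear, and its variables have infinite sorts and occur only at positions of length $d$.

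\begin{definition}
The calculus \SFA\ consists of the following rules. Premises are renamed apart. In the last two rules, each premise with empty clausal part is a factor of a given constrained clause, and its displayed binding does not belong to the rest of its constraint.
\begin{itemize}
\item \textbf{Equality Resolution:}
\[\frac{\cc\alpha{\Gamma,s\eq t\to\Delta}}{(\cc\alpha{\Gamma\to\Delta})\sigma}\]
where $\sigma=\mgu(s,t)$, and $s\eq t$ is maximal after applying $\sigma$.

\item \textbf{Equality Factoring:}
\[\frac{\cc\alpha{\Gamma\to\Delta,s\eq t,s'\eq t'}}{(\cc\alpha{\Gamma,t\eq t'\to\Delta,s'\eq t'})\sigma}\]
where $\sigma=\mgu(s,s')$, $t\sigma\not\succeq s\sigma$, and $s\eq t$ is maximal after applying $\sigma$.

\item \textbf{Superposition, Right and Left:}
\[\frac{\cc{\alpha_1}{\Gamma_1\to\Delta_1,l\eq r}\qquad\cc{\alpha_2}{\Gamma_2\to\Delta_2,s\eq t}}
{(\cc{\alpha_1,\alpha_2}{\Gamma_1,\Gamma_2\to\Delta_1,\Delta_2,s[r]_p\eq t})\sigma}\]
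\[\frac{\cc{\alpha_1}{\Gamma_1\to\Delta_1,l\eq r}\qquad\cc{\alpha_2}{\Gamma_2,s\eq t\to\Delta_2}}
{(\cc{\alpha_1,\alpha_2}{\Gamma_1,\Gamma_2,s[r]_p\eq t\to\Delta_1,\Delta_2})\sigma}\]
where (i) $s|_p$ is not a variable and $\sigma=\mgu(l,s|_p)$, (ii) $r\sigma\not\succeq l\sigma$ and $t\sigma\not\succeq s\sigma$, and (iii) after applying $\sigma$, the equation $l\eq r$ is strictly maximal, and $s\eq t$ is strictly maximal (right) or maximal (left).

\item \textbf{Equality Elimination:}
\[\frac{\cc\alpha{\Gamma\to\Delta,l\eq r}\qquad\cc{\beta,e}\Box}
{(\cc{\alpha,\beta,e[K[t]]_p}{\Gamma\to\Delta})\sigma}\]
where (i) $(s,t)$ is $(l,r)$ or $(r,l)$, $K$ is a thin context, $p$ is a position of the binding $e$, and $\sigma=\mgu(K[s],e|_p)$, (ii) $r\sigma\not\succeq l\sigma$, and $l\eq r$ is strictly maximal after applying $\sigma$, and (iii) either $e|_p$ is not a variable and $K$ is empty, or $e|_p$ is a variable that occurs at least twice in $\beta,e$.

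\item \textbf{Exhaustion:}
\[\frac{\cc{\alpha_1,b_1\eq s_1}\Box\qquad\dots\qquad\cc{\alpha_n,b_n\eq s_n}\Box}
{(\cc{\alpha_1,\dots,\alpha_n}\Box)\sigma}\]
where (i) $d$ is the maximal depth of $s_1,\dots,s_n$, and $k_1,\dots,k_n$ are all $d$-shapes of the sort of $b_1$, written with fresh variables that form a set $Z$, (ii) $\sigma$ is a most general solution of $b_1=\dots=b_n$ and $s_1=k_1,\dots,s_n=k_n$, with the elements of $Z$ treated as constants, (iii) no element of $Z$ occurs in $b_1\sigma$ or in any $\alpha_i\sigma$, and (iv) no slot $b$ of any $\alpha_i\sigma$ satisfies $b_1\sigma=b$ or $b_1\sigma\sqsubset b$.
\end{itemize}
\end{definition}

Equality Elimination extends the rule of the same name in~\cite{HW10}, and also takes over the role of the constraint superposition rule used there. Exhaustion removes a slot for which every value has been refuted. The same constrained clause may supply several of its premises.

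Finitely many constrained clauses admit only finitely many inferences, except for the choice of $K$ at a repeated variable. If all atoms are predicative, Equality Elimination never applies. The next example shows why repeated variables need attention.

\begin{example}\label{ex:gap}
Let $\F=\{0,1\}$ with $1\succ0$. The clause $\to1\eq0$ entails $\forall x,y.\,x\eq y$ over $\F$. Negating the conjecture and applying Equality Resolution gives the set
\[\{\ \to1\eq0,\qquad\cc{u\eq x,v\eq y}{x\eq y\to},\qquad\cc{u\eq x,v\eq x}\Box\ \}.\]
The calculi of~\cite{HW10} never rewrite at a variable, whether in a clause or in a constraint. Their only further inference superposes $1\eq0$ into itself and yields a tautology. So the set is saturated for them and has no Herbrand model, yet no empty clause covers $u\eq0,v\eq1$. This contradicts Theorems~3.12 and~3.22 of~\cite{HW10}.\footnote{The numbers refer to the arXiv version. The proof of Lemma~3.7 there concludes that a rewrite step which turns a non-instance of a constraint into an instance takes place at a non-variable position. This holds for linear constraints, but not in general. We do not know whether the gap has been noticed before.}

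In \SFA, Equality Elimination at $x$ yields $\cc{u\eq0,v\eq1}\Box$ and $\cc{u\eq1,v\eq0}\Box$. Exhaustion then yields $\cc{u\eq0}\Box$ and $\cc{u\eq1}\Box$, and finally $\cc\emptyset\Box$.
\end{example}

The \emph{domain closure axioms} $\mathit{DC}_\F$ are the sentences $\forall x.\bigvee_f\exists\vec y.\,x\eq f(\vec y\,)$, one for each non-predicative sort, where $f$ ranges over the symbols of that result sort. They hold in every Herbrand interpretation.

\begin{proposition}[Soundness]\label{prop:sound}
If $\M\models\mathit{DC}_\F$ and $(\M,\nu)$ satisfies the premises of an \SFA\ inference, then it satisfies the conclusion.
\end{proposition}
\begin{proof}
Factors are instances. If bindings are read as antecedent equations, then all rules but Exhaustion are classically sound equality inferences.

For Exhaustion, note first that every element of a finite sort is denoted by a ground term. This follows from $\mathit{DC}_\F$ by induction on the maximal depth of a ground term of the sort. By induction on $d$, every element of a non-predicative sort is therefore the value of some $d$-shape under some assignment.

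Suppose that an assignment satisfies all $\alpha_i\sigma$. We can change it on $Z$ so that the value of $b_1\sigma$ is that of some $k_i=s_i\sigma$. By condition (iii), this affects neither $b_1\sigma=b_i\sigma$ nor $\alpha_i\sigma$. So the $i$-th premise is violated.
\end{proof}

\subsection{Model Construction and Refutational Completeness}\label{sec:complete}

\begin{definition}[Coverage]
Let $A_N=\{\alpha\mid(\cc\alpha\Box)\in N\}$. A set $A$ of constraints \emph{covers} a set $B$ of ground bindings if some ground instance of an element of $A$ is a subset of $B$. The set $A$ is \emph{covering} if it covers every choice function. When $N$ is fixed, we call $B$ \emph{uncovered} if $A_N$ does not cover it, that is, if $\Box\notin N_B$.
\end{definition}

On the constraints of~\cite{HW10}, this is the notion of coverage used there. We will enlarge an uncovered choice function to a \emph{maximal} uncovered set of bindings, which need not be functional. Equality Elimination then forces this set to be closed under the equality of the model built from it.

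We begin with two standard facts on ground superposition~\cite{BG94,NR01}. A proof is included because we need them for sets that are not known to be saturated.

\begin{lemma}\label{lem:ground}
Let $G$ be a set of ground clauses.
\begin{enumerate}
\item If $\Gamma\to\Delta,l\eq r$ produces $l\to r$, then $\Gamma\to\Delta$ is false in $\I_G$.
\item Let $C\neq\Box$ be the least clause of $G$ that is false in $\I_G$. Then a clause smaller than $C$ and false in $\I_G$ can be inferred from $C$ by Equality Resolution, by Equality Factoring, or by Superposition into $C$ with a rule produced by a clause smaller than $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Rules produced later have left-hand sides greater than $l$. So the terms of the clause have the same normal forms under $R_G$ as immediately after $l\to r$ is produced.

(2) Let $s\eq t$ with $s\succeq t$ be a maximal occurrence in $C$. Suppose it is in the antecedent. If $s=t$, Equality Resolution applies. Otherwise $s$ is reducible, because $s\eq t$ is true. The producing clause is smaller than $C$, and left Superposition applies.

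Suppose it is in the succedent, so that $s\succ t$. If there is another succedent occurrence $s\eq t'$ with $t\eq t'$ true, Equality Factoring applies. Otherwise $s\eq t$ is strictly maximal. Terms smaller than $s$ have the same normal forms under $R_C$ and $R_G$. Hence, if $s$ were irreducible by $R_C$, the rest of $C$ would be false in $R_C\cup\{s\to t\}$, and $C$ would be productive and true. So $s$ is reducible by $R_C$, and right Superposition applies.

In each case the occurrence $s\eq t$ is replaced by smaller occurrences. The conclusion is false, by (1) in the case of Superposition.
\end{proof}

For fixed $N$, we write $R_B$ and $\I_B$ for the rewrite system and interpretation constructed from $N_B$. A rule of $R_B$ is \emph{safe} if all clauses of $N_B$ that are smaller than its producing clause are true in $\I_B$.

\begin{lemma}\label{lem:transfer}
Let $N$ be saturated on an uncovered set $B$. Let $e_1\in B$, and let $e_2$ arise from $e_1$ by one application of a safe rule of $R_B$, in either direction. Then $B\cup\{e_2\}$ is uncovered.
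\end{lemma}
\begin{proof}
Assume that $\gamma\tau\subseteq B\cup\{e_2\}$ for some $\gamma\in A_N$. Since $B$ is uncovered, $\tau$ maps at least one binding of $\gamma$ to $e_2$. Unifying all such bindings gives a factor $\cc{\beta,e}\Box$ with $e\tau=e_2$ and $\beta\tau\subseteq B$.

As variables are renamed apart, we may assume that the safe rule is $l\tau\to r\tau$, produced by the clausal part $C$ of an instance $(\cc\alpha{\Gamma\to\Delta,l\eq r})\tau$ of $N$ with $\alpha\tau\subseteq B$. For some position $q$ and some $(s,t)\in\{(l,r),(r,l)\}$, we have $e_2|_q=s\tau$ and $e_1=e_2[t\tau]_q$. There are three cases.
\begin{itemize}
\item $q$ is a non-variable position of $e$. Let $p=q$, and let $K$ be empty.
\item $q=pq'$, where $e|_p=x$ occurs at least twice in $\beta,e$. Let $K$ be the thin context that follows the path $q'$ in $x\tau$. Extend $\tau$ to the variables of $K$ so that $K[s]\tau=x\tau$.
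\item $q=pq'$, where $e|_p=x$ occurs only once in $\beta,e$. Changing $x\tau$ to $x\tau[t\tau]_{q'}$ maps all of $\beta,e$ into $B$. This is impossible because $B$ is uncovered.
\end{itemize}
In the first two cases, $\tau$ unifies $K[s]$ with $e|_p$. So there is a ground Equality Elimination inference with conclusion
\[\cc{\alpha\tau,\beta\tau,e_1}{(\Gamma\to\Delta)\tau}.\]
Its constraint is contained in $B$, so the inference is redundant. Thus $(\Gamma\to\Delta)\tau$ follows from clauses of $N_B$ that are smaller than $C$. These are true in $\I_B$ because the rule is safe. This contradicts Lemma~\ref{lem:ground}(1).
\end{proof}

\begin{lemma}\label{lem:core}
Let $N$ be saturated on an uncovered set $B$. If $B$ is closed under rewriting from left to right with safe rules of $R_B$, then $\I_B\models N_B$. In particular, all rules of $R_B$ are safe.
\end{lemma}
\begin{proof}
Otherwise, let $C\tau$ be the least false clause of $N_B$, where $(\cc\alpha C)\in N$ and $\alpha\tau\subseteq B$. It is not empty, because $B$ is uncovered. Consider the inference given by Lemma~\ref{lem:ground}(2). Any rule it uses is produced below $C\tau$ and hence is safe.

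Suppose that it is a Superposition at or below an occurrence of a variable $x$ in $C$. Let $\tau'$ arise from $\tau$ by performing this rewrite step in $x\tau$. Applying the closure of $B$ once for each occurrence of $x$ in $\alpha$ gives $\alpha\tau'\subseteq B$. So $C\tau'$ is a smaller false clause of $N_B$, a contradiction.

In all other cases, the inference lifts to the constrained clauses of which its premises are instances. The required terms are unifiable, and the ordering conditions follow from the ground ones by stability under substitutions. The constraint of the ground conclusion is the union of the constraints of the ground premises, so it is contained in $B$. By redundancy, the false conclusion follows from clauses of $N_B$ smaller than $C\tau$. This again contradicts minimality.
\end{proof}

\begin{proposition}\label{prop:model}
Let $N$ be saturated and let $\chi$ be any uncovered choice function. There is a set $B\supseteq\chi$ such that $(\I_B,\nu)$ satisfies $N$, where
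\[\nu(u)([\vec t\,])=[\chi(u(\vec t\,))]\qquad\text{for all $u\in V$ and all $R_B$-irreducible $\vec t$.}\]
\end{proposition}
\begin{proof}
Constraints are finite, so the union of a chain of uncovered sets is uncovered. Hence $\chi$ is contained in a maximal uncovered set $B$. By Lemma~\ref{lem:transfer} and maximality, $B$ is closed under safe rules in both directions. By Lemma~\ref{lem:core}, $\I_B\models N_B$ and all rules are safe. So $B$ is closed under $\leftrightarrow^*_{R_B}$.

The valuation $\nu$ is well defined because normal forms are unique. Let $(\cc\alpha C)\tau$ be a ground instance of $N$ whose constraint is true in $(\I_B,\nu)$. Each binding in $\alpha\tau$ is then related by $\leftrightarrow^*_{R_B}$ to a binding in $\chi$, so it belongs to $B$. Hence $C\tau\in N_B$, and $C\tau$ is true.
\end{proof}

This proof uses neither Exhaustion nor the finiteness of $\F$. Note also that $\chi$ need not be minimal. For nullary existential variables, every uncovered tuple is therefore a witness in some Herbrand model. In~\cite{HW10}, a second calculus is introduced for this purpose.

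\begin{theorem}[Refutational Completeness]\label{thm:static}
A set $N$ of constrained clauses that is saturated with respect to \SFA\ has a Herbrand model over $\F$ if and only if $A_N$ is not covering. The direction from left to right does not require saturation.
\end{theorem}
\begin{proof}
One direction is Proposition~\ref{prop:model}. For the other, let $\M$ be a Herbrand interpretation such that $(\M,\nu)$ satisfies $N$. For each ground slot $a$, let $\chi(a)$ be a ground term that denotes the value of $a$. All bindings in $\chi$ are true, so $\chi$ is uncovered.
\end{proof}

The theorem fails if the contexts in Equality Elimination are bounded in advance.

\begin{example}
Let $\F=\{0,1,s\}$ with $1\succ0$, and fix a number $h$. Let $N$ consist of $\to1\eq0$, of $\cc{u\eq x,v\eq x}\Box$, and of all $\cc{u\eq s^m(c),v\eq s^n(c')}\Box$ with $c,c'\in\{0,1\}$ and either $m\neq n$ or $m=n\le h$. This set has no Herbrand model, but $\{u\eq s^{h+1}(0),v\eq s^{h+1}(1)\}$ is uncovered. Exhaustion is blocked by condition (iii) for the shape $s^d(z)$. The only non-redundant inferences use a context $s^n(\cdot)$ with $n>h$.
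\end{example}

\begin{definition}[Theorem Proving Derivations]
A \emph{derivation} is a finite or infinite sequence $N_0,N_1,\dots$ in which each step does one of the following:
\begin{itemize}
\item (Deduction) It adds a constrained clause that is satisfied by every pair $(\M,\nu)$ that satisfies $N_i$ and in which $\M$ is a Herbrand interpretation.
\item (Deletion) It removes a constrained clause that is redundant with respect to $N_i$.
\end{itemize}
Its limit is $N_\infty=\bigcup_i\bigcap_{j\ge i}N_j$. The derivation is \emph{fair} if all ground inferences from $N_\infty$ are redundant with respect to $\bigcup_iN_i$. It is \emph{weakly fair} if this holds for those whose conclusion has a functional constraint.
\end{definition}

By Proposition~\ref{prop:sound}, \SFA\ inferences are deduction steps. If $N_0$ is finite and $\prec$ is decidable, enumerating all inferences gives a computable fair derivation.

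\begin{lemma}\label{lem:limit}
In any derivation and for any $B$, every clause $C\in(\bigcup_iN_i)_B$ follows from clauses of $(N_\infty)_B$ that are not greater than $C$. Consequently, $N_0$ and $N_\infty$ have the same Herbrand models, and the limit of a (weakly) fair derivation is (weakly) saturated.
\end{lemma}
\begin{proof}
Order ground constrained clauses componentwise by $\subseteq$ and $\preceq$. This ordering is well-founded. A ground instance of $\bigcup_iN_i$ either is an instance of $N_\infty$ or is an instance of a deleted constrained clause. In the second case its clausal part follows from those of strictly smaller ground instances. Induction proves the first claim.

It follows that a Herbrand interpretation and a valuation that satisfy $N_\infty$ also satisfy $N_0$. The converse holds by the definition of deduction. It also follows that a ground inference that is redundant with respect to $\bigcup_iN_i$ is redundant with respect to $N_\infty$.
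\end{proof}

Together with Theorem~\ref{thm:static}, this gives completeness for all conjectures.

\begin{theorem}[Completeness in the Limit]\label{thm:dynamic}
For a fair derivation, $N_0$ has a Herbrand model if and only if $A_{N_\infty}$ is not covering. In particular, let $N$ be any set of unconstrained clauses, let $\Phi$ be any first-order sentence, and let $N_0=N\cup N_{\neg\Phi}$. Then $N\models_\F\Phi$ if and only if $A_{N_\infty}$ is covering.
\end{theorem}

\begin{example}
We return to the lock, using a Knuth--Bendix ordering. As usual, we suppress the resolution of $\mathit{true}\eq\mathit{true}$. Lines 4--6 stand for all $m,n\ge0$.
\[\begin{array}{rl@{\ \|\ }l}
\text{clauses in $N_H$:}\quad1:&&\to H(0,0),H(s(0),0)\\
2:&&H(x,y)\to H(x,s(y))\\
\text{negated conjecture:}\quad3:&u(x)\eq y&H(x,y)\to\\
\text{$n$ superpositions of 2 into 3}=4:&u(x)\eq s^n(y)&H(x,y)\to\\
\text{Superposition(1,4)}=5:&u(s(0))\eq s^n(0)&\to H(0,0)\\
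\text{Superposition(5,4)}=6:&u(0)\eq s^m(0),u(s(0))\eq s^n(0)&\Box
\end{array}\]
The constraints in line 6 are covering, so $N_H\models_\F\exists x.\forall y.H(x,y)$.
\end{example}

\subsection{Functional Constraints}

The superposition rules of \SFD\ unify the constraints of their premises, whereas ours collect them. Unification prunes the search, and on flat input it can be restored. This is no restriction on expressiveness: a value $s$ can be replaced by a fresh variable $y$ if $y\eq s$ is added to the antecedent. The proof uses a least choice function, in the spirit of the minimal constraint of~\cite{HW10}.

\begin{theorem}[Completeness under Weak Fairness]\label{thm:weak}
For a weakly fair derivation from a flat set $N_0$, the set $N_0$ has a Herbrand model if and only if $A_{N_\infty}$ is not covering.
\end{theorem}
\begin{proof}
The direction from left to right follows from Lemma~\ref{lem:limit} and Theorem~\ref{thm:static}. For the converse, let $N=N_\infty$. Define $\chi(a_0),\chi(a_1),\dots$ in turn, each time taking the least ground term for which the choices made so far extend to an uncovered choice function. Since constraints are finite, $\chi$ is uncovered. By construction,
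\begin{equation}\label{eq:least}
\text{if $\chi\cup\{a\eq t\}$ is uncovered, then $\chi(a)\preceq t$.}
\end{equation}
The set $N$ is saturated on $\chi$, so Lemma~\ref{lem:transfer} applies. By~\eqref{eq:least}, no value of $\chi$ is reducible by a safe rule of $R_\chi$. If a safe rule rewrites a slot $a$ to $a'$, then both $\chi\cup\{a'\eq\chi(a)\}$ and $\chi\cup\{a\eq\chi(a')\}$ are uncovered, and~\eqref{eq:least} gives $\chi(a)=\chi(a')$. So $\chi$ is closed under rewriting with safe rules. By Lemma~\ref{lem:core}, $\I_\chi\models N_\chi$ and all rules are safe.

Thus all values of $\chi$ are irreducible, and $\nu(u)([\vec t\,])=[\chi(u(\vec t\,))]$ is independent of the representatives $\vec t$. Let $(\cc\alpha C)\in N_0$. Represent an assignment that satisfies $\alpha$ by a substitution $\tau$ with irreducible ground values. For each binding $a\eq y$ in $\alpha$, the terms $\chi(a\tau)$ and $y\tau$ are irreducible and equal in $\I_\chi$, hence identical. So $C\tau\in(N_0)_\chi$, and $C\tau$ is true by Lemma~\ref{lem:limit}. Therefore $(\I_\chi,\nu)$ satisfies $N_0$.
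\end{proof}

If a conclusion contains bindings $a\eq s$ and $a\eq t$, it is therefore enough to add its instance under $\mgu(s,t)$, and nothing need be added if there is no unifier. Moreover, the proof uses saturation only on the single set $\chi$. If all existential variables are nullary, this set is finite, and only finitely many contexts $K$ fit into it.

\subsection{Finite Saturation}

We now use Exhaustion to build an uncovered choice function one slot at a time. The main step is to test each shape with an instance whose subterms are too deep to match anything by accident. This is a form of the independence of disequations over an infinite Herbrand universe~\cite{LMM88}.

\begin{lemma}\label{lem:extend}
Let $N$ be weakly saturated, at least with respect to Exhaustion. Let $B=\{a_0\eq t_0,\dots,a_{m-1}\eq t_{m-1}\}$ be uncovered, and let $a_m$ be the next ground slot. For every finite $A\subseteq A_N$, there is a ground term $t$ such that $A$ does not cover $B\cup\{a_m\eq t\}$.
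\end{lemma}
\begin{proof}
Assume the contrary. Consider the finitely many factors $\cc{\alpha,b\eq s}\Box$, each with one distinguished binding, of the empty clauses with constraint in $A$. Say that such a factor \emph{excludes} $t$ if some $\tau$ satisfies
\[\alpha\tau\subseteq B,\qquad b\tau=a_m,\qquad s\tau=t.\]
Since $B$ is uncovered, a constraint that covers $B\cup\{a_m\eq t\}$ must map some bindings to $a_m\eq t$. Unifying them gives a factor that excludes $t$. Let $d$ be least such that every ground term of the sort of $a_m$ is excluded by a factor in which $s$ has depth at most $d$.

Let $k$ be a $d$-shape of this sort, with fresh variables $z_1,\dots,z_j$. Let $h_0$ exceed the depths of $k$ and of all terms that occur in $B$ or $a_m$. The $z_i$ have infinite sorts. So there is a ground substitution $\theta$ such that the depths $h_i$ of the $z_i\theta$ satisfy $h_i>h_{i-1}+h_0$ for $1\le i\le j$. We claim that, for all positions $q,q'$ of $k$,
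\begin{equation}\label{eq:generic}
k|_q\theta=k|_{q'}\theta\quad\text{implies}\quad k|_q=k|_{q'}.
\end{equation}
Indeed, a ground subterm of $k$ has depth less than $h_0$. If $z_i$ is the variable of greatest index in $k|_q$, then the depth of $k|_q\theta$ lies between $h_i$ and $h_i+h_0$. So two subterms with equal instances are either both ground, and hence equal, or share a variable. In the latter case one lies within the other, because $k$ is linear, and so $q=q'$.

Let $\cc{\alpha,b\eq s}\Box$ exclude $k\theta$ by means of $\tau$, where $s$ has depth at most $d$. The variables of $k$ occur only at positions of length $d$. Hence every position of $s$ is a position of $k$, and $k$ agrees with $s$ at the non-variable positions of $s$. Put $x\tau'=k|_q$ whenever $s|_q=x$, and put $x\tau'=x\tau$ for variables not in $s$. This is well defined by~\eqref{eq:generic}. If $x\tau'\neq x\tau$, then $x\tau$ has depth greater than $h_0$, so $x$ occurs neither in $\alpha$ nor in $b$. Therefore
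\[\alpha\tau'\subseteq B,\qquad b\tau'=a_m,\qquad s\tau'=k.\]

Do this for all $d$-shapes $k_1,\dots,k_n$, and let $Z$ be the set of their variables. We obtain factors $\cc{\alpha_i,b_i\eq s_i}\Box$, renamed apart, and one combined substitution $\tau'$. Instantiating $Z$ shows that these factors exclude all ground terms of the sort. By the minimality of $d$, the maximal depth of the $s_i$ is exactly $d$.

The substitution $\tau'$ solves the unification problem in condition (ii) of Exhaustion. So $\tau'=\sigma\rho$, where $\sigma$ is a most general solution and $\rho$ fixes $Z$. Condition (iii) holds because $b_1\tau'$ and the $\alpha_i\tau'$ contain no element of $Z$. Condition (iv) holds because the slots of $B$ differ from $a_m$ and are not heavier than $a_m$. Thus there is a ground Exhaustion inference whose conclusion has its constraint in $B$. It is redundant, which means that $\Box\in N_B$. This is a contradiction.
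\end{proof}

\begin{theorem}[Finite Coverage]\label{thm:finite}
Let $N$ be weakly saturated, at least with respect to Exhaustion, and let $A_N$ be finite. Then $A_N$ is covering if and only if $\emptyset\in A_N$.

Consequently, suppose that a fair derivation, or a weakly fair derivation from a flat set, has only finitely many empty clauses in its limit. Then $N_0$ has a Herbrand model if and only if $(\cc\emptyset\Box)\notin N_\infty$.
\end{theorem}
\begin{proof}
The empty constraint covers every set. If $\emptyset\notin A_N$, then the empty set of bindings is uncovered. Lemma~\ref{lem:extend} with $A=A_N$ extends it slot by slot, and the union of these extensions is an uncovered choice function. The second statement follows from Theorems~\ref{thm:dynamic} and~\ref{thm:weak}.
\end{proof}

For nullary existential variables, closing a finite set under Exhaustion always terminates. By condition (iv), the eliminated variable has the greatest index in each premise, and the conclusion contains only smaller indices. Soundness in the free term algebra shows that this closure covers the same choice functions. So Theorem~\ref{thm:finite} also yields the decidability of finite coverage that is obtained in~\cite{HW10} by disunification~\cite{CL89}.

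\begin{example}
Over $\F=\{0,s\}$, consider the theory $\{\to Q(x,x),\ \to Q(s(x),s(y))\}$ and the conjecture $\exists x.\forall y.Q(x,y)$. Saturation terminates with the empty clauses
\[\cc{u(x)\eq x}\Box\qquad\text{and}\qquad\cc{u(s(x))\eq s(y)}\Box.\]
Exhaustion does not apply. By condition (iii), the first clause cannot supply the shapes $z$ and $s(z)$. It supplies the shape $0$ only for the slot $u(0)$, which does not unify with $u(s(x))$. By Theorem~\ref{thm:finite}, the conjecture is not entailed.

Now replace the second axiom by $\to Q(0,s(y))$. The second empty clause becomes $\cc{u(0)\eq s(y)}\Box$, and one Exhaustion step yields $\cc\emptyset\Box$. So the conjecture is entailed over $\F$.
\end{example}

\section{Classical, Fixed Domain, and Minimal Model Validity}

We now determine which refutations can be finite, show that the general coverage condition cannot be replaced by an arithmetical one, and apply the calculus to minimal models.

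\subsection{Relations between $\models$ and $\models_\F$}

The next theorem implies that every conjecture provable by Skolemization and standard superposition has a finite \SFA\ proof. It concerns derivability by inferences alone, without deletion.

\begin{theorem}[Finite Refutations]\label{thm:dca}
The constrained clause $\cc\emptyset\Box$ can be derived from $N$ by finitely many \SFA\ inferences if and only if no model of $N$ satisfies $\mathit{DC}_\F$.
\end{theorem}
\begin{proof}
One direction is Proposition~\ref{prop:sound}. For the other, let $N^*$ be the closure of $N$ under all inferences, and assume $\emptyset\notin A_{N^*}$.

Extend $\F$ to $\F^+$ by countably infinitely many new constants of each infinite sort. Give the $i$-th new constant weight $i$, so that the ground slots over $\F^+$ can again be enumerated by weight. Let $\pi$ replace each new constant by a fixed ground $\F$-term of its sort. Put $s\succ^+t$ if $\pi(s)\succ\pi(t)$, or if $\pi(s)=\pi(t)$ and $s$ is greater than $t$ in a fixed lexicographic path ordering with a well-ordered precedence. This is a reduction ordering with the subterm property. It extends $\succ$ and is total on ground terms.

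The premises in $N^*$ and the thin contexts contain no new constants. So every inference from $N^*$ over $\F^+$, other than Exhaustion, is already an inference over $\F$, and its conclusion lies in $N^*$. Hence Proposition~\ref{prop:model} applies to $N^*$ over $\F^+$. Shapes will still be taken over $\F$. The proof of Lemma~\ref{lem:extend} applies unchanged to $N^*$ when $B$ and $a_m$ are over $\F^+$ and $t$ ranges over ground $\F$-terms.

Fix $d$. We claim that an uncovered set $B$ as in that lemma has an uncovered extension $B\cup\{a_m\eq t\}$ in which $t$ is a ground $\F^+$-instance of a $d$-shape. Suppose not. For each $d$-shape $k$ of the sort of $a_m$, replace its variables by distinct new constants that occur neither in $B$ nor in $a_m$. The resulting extension is covered by some $\gamma_k\in A_{N^*}$. We may replace these constants by arbitrary ground terms in the matching substitution. So $\gamma_k$ covers $B\cup\{a_m\eq t\}$ for every ground instance $t$ of $k$. The finitely many $\gamma_k$ contradict Lemma~\ref{lem:extend}, which proves the claim.

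Let $\varphi_d(y)$ be the formula $\bigvee_k\exists\vec z.\,y\eq k$, where $k$ ranges over the $d$-shapes of the sort of $y$ and $\vec z$ lists the variables of $k$. Then $\varphi_{d+1}$ implies $\varphi_d$, and
\begin{equation}\label{eq:phi}
\varphi_{d+1}(y)\iff\bigvee_f\exists\vec x.\Bigl(y\eq f(\vec x)\wedge\bigwedge_i\varphi_d(x_i)\Bigr).
\end{equation}
By the claim, there is an uncovered choice function over $\F^+$ whose values are all instances of $d$-shapes. Proposition~\ref{prop:model} turns it into a pair that satisfies $N$ and $\forall\vec x.\varphi_d(u(\vec x))$ for all $u\in V$.

Regard the existential variables as function symbols. By compactness, one pair $(\M,\nu)$ satisfies $N$ and these sentences for all $d$ simultaneously. Passing to an elementary extension, we may assume that it is $\omega$-saturated~\cite{CK90}: every finitely satisfiable set of formulas in finitely many variables and parameters is satisfied in it.

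Let $\M'$ consist of the predicative sort and the elements that satisfy every $\varphi_d$. It is closed under $\F$ by~\eqref{eq:phi}, and under the functions $\nu(u)$ by construction. As $N$ is universal, $\M'$ with the restricted valuation satisfies $N$. Finally, let $y$ be a non-predicative element of $\M'$. Since $\F$ is finite, one symbol $f$ witnesses~\eqref{eq:phi} for infinitely many $d$, and hence for all $d$. By $\omega$-saturation, $y=f(\vec x)$ for some $\vec x$ in $\M'$. So $\M'\models\mathit{DC}_\F$.
\end{proof}

For a recursively enumerable set of constraints, being covering is a $\Pi^1_1$ condition: it says that every choice function contains some instance. For nullary existential variables, choice functions are finite and the condition is $\Pi^0_2$. A routine tiling reduction shows that the increase is necessary.

\begin{proposition}\label{prop:hard}
The problem $N\models_{\{0,s\}}\exists x.\forall y.C$ is $\Pi^1_1$-hard, where $N$ is a finite set of unconstrained clauses, $C$ is a clause, and all atoms are predicative. Hence no effective saturation procedure with an arithmetical success condition is sound and complete for these conjectures.
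\end{proposition}
\begin{proof}
It is $\Sigma^1_1$-complete whether a given finite set of tile types tiles $\mathbb N\times\mathbb N$ so that a designated type occurs infinitely often in the first column~\cite{Harel85}. Use a binary predicate $T_i$ for each type, with $T_0$ for the designated one. Let $N$ state that each point carries exactly one type and that the types at $(x,y)$, $(s(x),y)$ and $(x,s(y))$ match. Add the clauses $L(x,0)\to$ and $L(s(x),s(y))\to L(x,y)$.

In every model, $L(s^m(0),s^n(0))$ implies $m<n$. Conversely, the relation $<$ satisfies the two clauses for $L$. So a recurring tiling exists if and only if some Herbrand model of $N$ satisfies $\forall x.\exists y.\,L(x,y)\wedge T_0(0,y)$. Take $C=(L(x,y),T_0(0,y)\to)$.
\end{proof}

\subsection{Arbitrary Properties of $\I_N$}

With arbitrary sentences available as input, the construction of $\I_N$ can itself be made part of the input. As in the method of Comon and Nieuwenhuis~\cite{CN00}, we add axioms that single out $\I_N$. Ours come from a standard arithmetization. They serve to establish completeness and are not intended to be efficient.

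\begin{theorem}[Minimal Model Completeness]\label{thm:ind}
Let $\prec$ be decidable on ground terms. From a finite set $N$ of unconstrained clauses and a first-order sentence $\Phi$ over $\F$, one can compute a finite flat set $N_0$ over an extension of $\F$ with the following property. For every weakly fair derivation from $N_0$, with any admissible ordering on the extended signature, $\I_N\models\Phi$ if and only if $A_{N_\infty}$ is covering.
\end{theorem}
\begin{proof}
Add a new sort with new symbols for zero, successor, addition and multiplication. Let $\Theta$ contain the recursion equations for addition and multiplication, and the statements that successor is injective and does not take the value zero. In every Herbrand model of these axioms, the new sort is the standard model of arithmetic. The old non-predicative sorts acquire no new terms.

Fix an effective numbering $\#$ of the ground terms and clauses over $\F$, and add a unary predicate $P$ on numbers. Decidable relations and finite rewrite sequences are definable in arithmetic. So the definition of productivity can be written as a sentence $\forall n.\,P(n)\leftrightarrow\psi(n)$. Here $\psi(n)$ says that $n$ codes a ground instance of $N$ that meets the three conditions for production, relative to the smaller clauses whose codes are in $P$. Add this sentence to $\Theta$. By well-founded induction, its unique solution is the set of codes of productive clauses.\footnote{The same applies to the slightly different conditions for production used in~\cite{HW10}.} There is then an arithmetic formula $\varepsilon(m,n)$, involving $P$, that says that $m$ and $n$ code terms that are equal in $\I_N$.

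For each $f\in\F$, let the arithmetic formula $\gamma_f(\vec n,m)$ say that $m$ codes the application of $f$ to the terms coded by $\vec n$. Add a predicate $E(n,x)$ for each old non-predicative sort. For all non-predicative $f$ and all old predicates $Q$, add to $\Theta$ the universal closures of
\begin{align*}
\textstyle\bigwedge_iE(n_i,x_i)\wedge\gamma_f(\vec n,m)&\ \to\ E(m,f(\vec x)),\\
E(m,x)\wedge E(n,y)&\ \to\ \bigl(x\eq y\leftrightarrow\varepsilon(m,n)\bigr),\\
\textstyle\bigwedge_iE(n_i,x_i)\wedge\gamma_Q(\vec n,m)&\ \to\ \bigl(Q(\vec x)\leftrightarrow\varepsilon(m,\#\mathit{true})\bigr).
\end{align*}
By the first line, every Herbrand model of $\Theta$ satisfies $E(\#t,t)$ for all old non-predicative ground terms $t$. By the other two lines, it agrees with $\I_N$ on all ground atoms over $\F$. Both are term-generated, so they agree on $\Phi$. Conversely, $\I_N$ expands to a Herbrand model of $\Theta$, in which $E$ consists of the pairs $(\#t,[t])$.

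Thus $\I_N\models\Phi$ if and only if $\Theta\wedge\neg\Phi$ has no Herbrand model. Apply Theorem~\ref{thm:weak} to $N_0=N_{\Theta\wedge\neg\Phi}$.
\end{proof}

If $N$ is satisfiable and saturated, the theorem characterizes $N\models_\Ind\Phi$. The clauses need not be Horn, and the conjecture need not be positive.

\section{Conclusion}\label{sec:concl}

The calculus \SFA\ extends superposition for fixed domains from $\forall^*\exists^*$ conjectures to full first-order logic with equality. It is complete in the limit, every terminating fair derivation gives a definite answer, and its finite refutations are exactly as strong as classical logic with domain closure.

\smallskip
The closest work is that of Horbach and Weidenbach~\cite{HW10}. Constraints on existential variables, coverage, and the idea of equality elimination are theirs. Their later decision procedures concern $\forall\exists^*$ queries for certain equality-free Horn theories with at most unary function symbols~\cite{HW09b}, and classes of queries with one alternation in models represented by atoms or contexts~\cite{HW09a}; see also~\cite{Horbach10}. Kersani and Peltier~\cite{KP13} combine superposition with cycle detection for a natural number parameter. These methods produce finite inductive proofs that \SFA\ alone does not, but they do not give completeness for arbitrary sentences. The saturation methods for minimal models in~\cite{GS92,CN00} address universal conjectures.

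B\"urckert~\cite{Buerckert90} proved for constrained resolution that unsatisfiability amounts to deriving, for each model of the constraint theory, an empty clause whose constraint is solvable in that model. Coverage of choice functions is a criterion of this kind. Without equality, ordering restrictions and redundancy, Theorem~\ref{thm:static} is essentially an application of his result. That scheme treats the constraint theory as given. It provides neither for equations that change the meaning of constraints nor for a counterpart of Theorems~\ref{thm:finite} and~\ref{thm:dca}.

The general completeness theorem for hierarchic superposition~\cite{BGW94,BW19} assumes sufficient completeness and a compact background theory. We assume neither, and obtain completeness in the limit. Echenim and Peltier~\cite{EP14} also accumulate hypotheses in constraints and allow some inferences at variables, in order to compute implicates over a finite set of constants. Finally, the existence of complete infinitary proof systems for term-generated models goes back to Henkin~\cite{Henkin54} and Orey~\cite{Orey56}. In \SFA, each inference has finitely many premises, and the infinitary reasoning is confined to one condition on the limit.

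\smallskip
We have not identified new syntactic classes on which saturation always terminates. By Theorem~\ref{thm:finite}, any such termination result is immediately a decidability result for fixed domain entailment. By Theorem~\ref{thm:dca}, finite proofs of conjectures that need more than domain closure require a further principle, such as an induction rule for existential variables with arguments.

\end{document}
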